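# Semi-discrete optimal transport for $p=1$ — the error of a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two absolutely continuous probability measures $\mu$ and $\nu$ on $\mathbb R^d$ and ask by how much the Wasserstein distance $W_1(\mu,\nu)$ changes when $\nu$ is quantized on the grid $h\mathbb Z^d$. The triangle inequality gives $O(h)$, and bounds of order $h^2$ are known when all mass travels a positive distance.

This article shows that the true answer is arithmetic. For arbitrary compactly supported densities we compute the first-order term. For smooth transport problems the error consists of an explicit quadrature term, which is negligible if the masses are point values of the density, and an excess cost. If the transport rays fan out, the excess has exact order $h^3$ for $d=2$, $h^3\log(1/h)$ for $d=3$, and $h^{2d/(d-1)}$ for $d\ge4$. If they are parallel, its rate of decay is equivalent to the Diophantine type of their direction. In the plane we identify the coefficient of $h^3$. It is an almost periodic function of $1/h$, given by a sum over the rays of rational slope, and it need not converge.

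**MSC 2020** Primary 49Q22; Secondary 65D18, 11J25, 11P21.

**Key words and phrases:** Monge–Kantorovich problem; quantization; transport rays; lattice points; Diophantine approximation.

## 1 Introduction

A Wasserstein distance between two densities is usually computed after at least one of them has been made discrete. For the Euclidean cost, Hartmann and Schuhmacher [9] developed the theory and an algorithm for the resulting semi-discrete problem. Its solution is an additively weighted Voronoi tessellation around the atoms of the discrete measure. It remains to know how far the computed distance is from the one that was wanted.

More formally, for compactly supported probability measures we have by [16, Particular Case 5.16]
$$W_1(\mu,\nu)=\min_\pi\int|x-y|\,\pi(dx,dy)=\max_u\int u\,d(\nu-\mu),$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$, and $u$ over the 1-Lipschitz functions. A maximizer $u$ is called a *potential*. If $\nu_h$ is a quantization of $\nu$ on a grid of mesh $h$, then the estimate of [9, Section 2] reads
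$$|W_1(\mu,\nu_h)-W_1(\mu,\nu)|\le W_1(\nu,\nu_h)=O(h).\tag{1}$$

The best improvements of (1) that we know of are of second order. Bartels and Hertzog [2, Proposition 3.1 and Remark 3.2] obtain $O(h^2)$ for quantization by hat functions when the plan stays away from the diagonal. Manole and Niles-Weed [13, Corollary 3] obtain the corresponding rate $n^{-2/d}$ for samples of size $n$ from measures with disjoint supports, $d\ge5$. Both arguments rest on the smoothness of the cost. For discretization errors with quadratic cost see [11], and for $W_1$ on periodic graphs, where the ground metric is discretized too, see [15].

In this article we determine the actual size of the error. Theorem 1 gives the coefficient of $h$ without any smoothness assumption. Theorem 2 gives matching upper and lower bounds for smooth problems in every dimension, and Theorem 3 gives the leading term in the plane. In particular, for planar problems with fanning rays, a grid of $n$ points weighted by the values of the density has an error of exact order $n^{-3/2}$. Section 5 contains applications and Section 6 some open questions.

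Several ingredients come from elsewhere. The geometry of transport rays is classical [7], and the quadratic cost of moving across rays also underlies the work on entropic selection [1, 14]. That transport costs can adapt to a lower-dimensional structure is the theme of [10]. Lemma 2 is the Lasry–Lions regularization [12] in its role as an insertion lemma [3]; compare the Rio inequality of [5]. The proof of Theorem 1 uses perturbed test functions in the spirit of [8]. Diophantine conditions appear in Wasserstein bounds for Kronecker sequences [6]. The form of Theorem 3 recalls Bleher's expansion of the lattice point error for convex ovals [4].

### 1.1 Why is $p=1$ special?

For $p=2$ and a smooth, uniformly convex Brenier potential, sending mass to a point at distance $r$ from its proper destination costs an excess of order $r^2$. The excess caused by pixels of side $h$ is then of order $h^2$, whatever their orientation.

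For $p=1$ mass can be rearranged along its ray for free. What counts is the distance from a *ray* to the nearest grid point. This is usually much smaller than $h$.

### 1.2 Why lattice directions?

The exceptions are rays that run between two layers of the grid. For a primitive vector $k\in\mathbb Z^d$ the layers $\{k\cdot y\in h\mathbb Z\}$ are $h/|k|$ apart. A ray of length one can avoid them if it makes an angle of about $h/|k|$ or less with them, and it then pays about $(h/|k|)^2$. If the rays fan out, this happens to a proportion $h/|k|$ of them. We should therefore expect an excess of order
$$h^3\sum_{0<|k|\le h^{-1/(d-1)}}|k|^{-3},$$
where the sum stops once the proportions add up to one. The sum stays bounded for $d=2$, grows logarithmically for $d=3$, and is dominated by its last terms for $d\ge4$.

## 2 Semi-discrete transport to a grid

Throughout, $d\ge2$, and $\mu,\nu$ are probability measures with densities $f,g$ and compact supports $\mathcal X,\mathcal Y$. We identify densities with measures. The symbols $\lesssim$ and $\asymp$ and the letter $C$ refer to constants independent of $h$, and $h$ is always small.

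Let $Q=[-\frac12,\frac12)^d$ and $S_h\varphi=h^d\sum_{y\in h\mathbb Z^d}\varphi(y)\delta_y$. We study two quantizations of the form $\nu_h=S_hP_hg$.

- For *pixel quantization*, $P_h\varphi(y)=\int_Q\varphi(y+hz)\,dz$, so that $\nu_h(\{y\})=\nu(y+hQ)$. We put $\sigma=1/24$.
- For *point quantization*, $g$ is smooth and $P_h\varphi=\varphi/Z_h$, where $Z_h=S_hg(\mathbb R^d)$. We put $\sigma=0$.

Poisson summation gives $Z_h=1+O(h^N)$ for every $N$. So in both cases, for $\varphi\in C_c^\infty$ and in every $C^N$-norm,
$$P_h\varphi=\varphi+\sigma h^2\Delta\varphi+O(h^4).\tag{2}$$

Given a potential $u$ for $(\mu,\nu)$, define the *reduced cost* $c(x,y)=|x-y|-u(y)+u(x)\ge0$. The *excess* $E_h$ is the minimum of $\int c\,d\pi$ over the couplings of $\mu$ and $\nu_h$. Then
$$W_1(\mu,\nu_h)-W_1(\mu,\nu)=\int u\,d(\nu_h-\nu)+E_h,\qquad E_h\ge\int\min_{y\in\operatorname{supp}\nu_h}c(x,y)\,\mu(dx).\tag{3}$$
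Let $u_h$ be a potential for $(\mu,\nu_h)$, normalize $u(0)=u_h(0)=0$, and put $w=u_h-u$. Then also
$$E_h=\int w\,d(\nu_h-\mu),\qquad w(y)-w(x)\le c(x,y).\tag{4}$$

We first decide when (1) has the right order. For $|q|\le1$ let
$$a_q(x)=\inf_{z\in\mathbb Z^d}\bigl(|z-x|-q\cdot(z-x)\bigr),\qquad H(q)=\int_Qa_q(x)\,dx .$$
The function $H$ is concave, even and upper semicontinuous, and it is positive for $|q|<1$. It vanishes for $|q|=1$, as is seen by taking $z$ near $x+tq$ with $t\to\infty$.

**Theorem 1.** *For pixel quantization,*
$$\lim_{h\to0}\frac{W_1(\mu,\nu_h)-W_1(\mu,\nu)}h=\max_u\int H(\nabla u)\,d\nu,$$
*where the maximum is over all potentials for $(\mu,\nu)$. The limit is zero if $f\ne g$ holds $\nu$-almost everywhere.*

*Proof.* Fix a potential $u$, and let $B$ be the set where $u$ is differentiable with $|\nabla u|<1$. If $c(x,y)=0$ and $x\ne y$, then neither point lies in $B$. An optimal plan therefore moves no mass into or out of $B$, so $f=g$ a.e. on $B$. This shows that the maximum is zero under the last hypothesis.

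The integral $\int u\,d(\nu_h-\nu)$ is $o(h)$. Indeed, $u$ is differentiable a.e., and the displacement to the pixel center is $h$ times a periodic function of $x/h$ with mean zero. Next, $c(x,\cdot)$ is nondecreasing on half-lines starting at $x$. For $x\in B$ its minimizers over the grid are thus $O(h)$ away from $x$, and
$$h^{-1}\min_{y\in h\mathbb Z^d}c(x,y)=a_{\nabla u(x)}(x/h)+o(1).$$
Approximate $\nabla u$ by simple functions and apply the Riemann–Lebesgue lemma in (3). The lower limit is then at least $\int_BH(\nabla u)f=\int H(\nabla u)\,d\nu$.

For the upper limit, pass to a sequence that realizes it and along which $u_h\to u$ locally uniformly. This $u$ is a potential for $(\mu,\nu)$, and the error is at most $\int u_h\,d(\nu_h-\nu)$. For $|q|<1$ choose a bounded periodic function $b_q$ such that $z=x+b_q(x)$ attains $a_q(x)$. Its mean $\bar b_q$ satisfies $\int_Q|b_q|=H(q)+q\cdot\bar b_q$. We claim that for compactly supported $0\le\varphi\in L^1$,
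$$\limsup h^{-1}\!\int u_h\,d(S_hP_h\varphi-\varphi)\le\int\bigl(H(q)+\bar b_q\cdot(q-\nabla u)\bigr)\varphi.\tag{5}$$
Both sides are Lipschitz in $\varphi\in L^1$, uniformly in $h$, so we may take $\varphi$ smooth. Each fiber of $x\mapsto x+b_q(x)$ has volume one. Up to $O(h^2)$, the integral on the left therefore equals
$$\int\bigl[(u_h\varphi)(x+hb_q(x/h))-(u_h\varphi)(x)\bigr]dx\le h\int\bigl[\varphi\,|b_q(x/h)|+u_h\nabla\varphi\cdot b_q(x/h)\bigr]dx+O(h^2).$$
Passing to the limit and integrating by parts gives (5).

We have $q\cdot\bar b_q\ge H(0)-H(q)\ge0$. Taking $q=tq'$ with $t\uparrow1$ shows that $\inf_q\bigl(H(q)+\bar b_q\cdot(q-q')\bigr)\le H(q')$ for every $|q'|\le1$. An infimum of continuous functions of $q'$ equals the infimum of countably many of them. Split $g$ according to which of the first $n$ of these is smallest at $q'=\nabla u(x)$, apply (5) to each piece, and let $n\to\infty$. The upper limit is at most $\int H(\nabla u)\,d\nu$. ∎

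## 3 The order of the error via transport rays

A *transport segment* is a segment $[x,y]$ with $x\in\mathcal X$, $y\in\mathcal Y$ and $c(x,y)=0$. The union $\mathcal K$ of these segments is compact and contains $\mathcal X\cup\mathcal Y$. We call $(\mu,\nu)$ *regular* if the following conditions hold.

- **(R1)** $f$ is continuous and $g$ is $C^\infty$.
- **(R2)** Some optimal plan $\pi$ moves all mass by at least some $\delta>0$.
- **(R3)** The potential $u$ can be chosen $C^\infty$ with $|\nabla u|=1$ on an open set $\Omega\supset\mathcal K$.

Write $e=\nabla u$ on $\Omega$. Since $D^2u\,e=0$, the maximal integral curves of $e$ are straight. We call them *rays*. The rays *fan out* if $D^2u$ has rank $d-1$ on $\mathcal Y$, and they are *parallel* if $e$ is constant.

A smooth density and any nonzero translate of it form a regular pair with parallel rays. For fanning rays, let $u$ be the distance from a smooth convex body of positive curvature. Take any smooth $g$ supported outside the body, and obtain $f$ by moving mass smoothly inward along the normals, stopping short of the body.

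For a regular pair, (2), (3) and Poisson summation give
$$W_1(\mu,\nu_h)-W_1(\mu,\nu)=\sigma h^2\int\Delta u\,d\nu+E_h+O(h^4).\tag{6}$$
The remainder is $O(h^N)$ for every $N$ if we use point quantization or if $u$ is linear.

**Theorem 2.** *Let $(\mu,\nu)$ be regular. For either quantization the following statements hold.*

a) *If the rays fan out, then*
$$E_h\asymp\begin{cases}h^3&\text{if }d=2,\\ h^3\log(1/h)&\text{if }d=3,\\ h^{2d/(d-1)}&\text{if }d\ge4.\end{cases}$$

b) *If the rays are parallel, then $h^{2d/(d-1)}\lesssim E_h\lesssim h^2$. If $k\cdot e=0$ for some $k\in\mathbb Z^d\setminus\{0\}$, then $E_h\asymp h^2$.*

c) *If the rays are parallel and $\tau\ge d-1$, then*
$$E_h=O(h^{2+2/\tau})\iff\inf_{k\in\mathbb Z^d\setminus\{0\}}|k|^\tau|k\cdot e|>0 .$$

### 3.1 Three lemmas

Decrease $\delta$ so that the $3\delta$-neighborhood of $\mathcal K$ lies in $\Omega$, and let $\mathcal K'$ be the closed $\delta$-neighborhood. Let $\Pi_e$ be the orthogonal projection onto $e^\perp$. The smooth map
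$$L(x)=\bigl(e(x),\Pi_{e(x)}x\bigr)\in\mathbb R^{2d}$$
encodes the oriented line through $x$ and is constant on rays.

**Lemma 1.**

a) *For $x,y\in\mathcal K'$ we have $c(x,y)\gtrsim|L(x)-L(y)|^2$. In particular $L(x)=L(y)$ holds $\pi$-a.s.*

b) *There are $\varepsilon,\Lambda>0$ such that $c(x,y)\le\Lambda|L(x)-L(y)|^2$ whenever $x$ and $y$ are within $\varepsilon$ of the initial and the final point, respectively, of a transport segment of length at least $\delta$.*

*Proof.* Put $a=y-x$, $e=e(x)$ and $e'=e(y)$. The Lipschitz bound for $u$ between $x-\delta e$ and $y+\delta e'$ gives $c(x,y)\ge|a|+2\delta-|a+\delta e+\delta e'|$. Using the triangle inequality in two ways, we get
$$c(x,y)\ge\delta(2-|e+e'|)\ge\tfrac\delta4|e-e'|^2,\qquad c(x,y)\ge|a|+\delta-|a+\delta e|\gtrsim|\Pi_ea|^2 .$$
Moreover $|e-e'|+|\Pi_ea|\asymp|L(x)-L(y)|$, because $\Pi_{e'}y-\Pi_ex=(\Pi_{e'}-\Pi_e)y+\Pi_ea$. This proves a).

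For b) let $y^*=x+(a\cdot e)e$. If $\varepsilon$ is small, then $[x,y^*]$ lies in $\Omega$ and has length at least $\delta/2$, and $c(x,y^*)=0$. The nonnegative function $c(x,\cdot)$ has bounded Hessian on a ball containing $y$ and $y^*$. Hence $c(x,y)\lesssim|y-y^*|^2=|\Pi_ea|^2$. ∎

The next lemma replaces the unknown function $w$ in (4) by one that is constant on rays and has bounded second derivatives.

**Lemma 2.** *Let $X_0,Y_0\subset\mathcal K'$ be nonempty, and suppose that $w(y)-w(x)\le\Lambda|L(x)-L(y)|^2$ on $X_0\times Y_0$. Then there is $v\colon\mathbb R^{2d}\to\mathbb R$, whose $C^{1,1}$-norm on each bounded set is bounded independently of $h$, such that*
$$w\le v(L)\ \text{ on }Y_0,\qquad w\ge v(L)+\frac{|\nabla v(L)|^2}{16\Lambda}\ \text{ on }X_0 .$$

*Proof.* Set
$$\psi(\xi)=\sup_{y\in Y_0}\bigl(w(y)-\Lambda|\xi-L(y)|^2\bigr),\qquad v(z)=\inf_\xi\bigl(\psi(\xi)+2\Lambda|z-\xi|^2\bigr).$$
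Then $w(y)-2\Lambda|z-L(y)|^2\le v(z)\le\sup_{Y_0}w$ for $y\in Y_0$. This gives the first inequality and local bounds on $v$.

The function $v-2\Lambda|\cdot|^2$ is concave. Also
$$v(z)+2\Lambda|z|^2=\inf_\xi\bigl(\psi(\xi)+\Lambda|\xi|^2+\Lambda|2z-\xi|^2\bigr)$$
is convex, since the expression under the infimum is jointly convex. So $\nabla v$ is $4\Lambda$-Lipschitz. Finally,
$$\psi(\xi)\ge v(z)-2\Lambda|z-\xi|^2\ge v(\xi)+\nabla v(\xi)\cdot(z-\xi)-4\Lambda|z-\xi|^2.$$
Maximize over $z$, and use that $\psi(L(x))\le w(x)$ on $X_0$. ∎

**Lemma 3.** *Let $v$ be as in Lemma 2, let $\varphi$ be smooth with support in $\mathcal K'$, and let $N>d$. Put $I(\omega)=\int_{\operatorname{supp}\varphi}(1+|\omega\cdot e(y)|)^{-N}dy$. For $|\omega|\ge1$ and $0<r\le1$,*
$$\Bigl|\int v(L)\,\varphi\exp(i\omega\cdot y)\,dy\Bigr|\le C|\omega|^{-2}I(\omega),\tag{7}$$
$$\Bigl|\int v(L)\,d(S_h\varphi-\varphi)\Bigr|\le Cr^2+C\sum_{k\ne0}\frac{h^2}{|k|^2}\Bigl(1+\frac{r|k|}h\Bigr)^{-N}I(k/h).\tag{8}$$
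*The dependence of $C$ on $\varphi$ is only through $\|\varphi\|_{C^{2N+2}}$.*

*Proof.* Let $v_r$ be the convolution of $v$ with an even mollifier at scale $r$. Then $|v_r-v|\lesssim r^2$. For $m\ge2$ the derivatives of $v_r$ of order at most $m$ are $O(r^{2-m})$ on bounded sets.

Integrate by parts $m$ times in the direction of $\omega$. This writes $\int v_r(L)\varphi\exp(i\omega\cdot y)$ as $|\omega|^{-m}$ times a finite sum of integrals $\int G(L)\,a\exp(i\omega\cdot y)$. Here $G$ is a derivative of $v_r$ of order at most $m$, and $a$ is smooth and supported in $\operatorname{supp}\varphi$.

Now let $\partial_e=e\cdot\nabla$. Both $G(L)$ and $\omega\cdot e$ are annihilated by $\partial_e$, and
$$\exp(i\omega\cdot y)=(1+i\omega\cdot e)^{-N}(1+\partial_e)^N\exp(i\omega\cdot y).$$
In $N$ further integrations by parts no derivative falls on these two functions. We obtain the bound $C|\omega|^{-2}(r|\omega|)^{2-m}I(\omega)$.

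Taking $m=2$ and $r\to0$ gives (7). For (8), replace $v$ by $v_r$, apply Poisson summation, and use the better of $m=2$ and $m=N+2$ for each $\omega=2\pi k/h$. ∎

If the rays fan out, then $e$ is a submersion onto the sphere near $\mathcal Y$. It maps Lebesgue measure on a small neighborhood of $\mathcal Y$ to a measure with bounded density. For $\varphi$ supported there we thus have
$$I(\omega)\lesssim|\omega|^{-1}.\tag{9}$$

### 3.2 Proof of the upper bounds in Theorem 2

Use a finite smooth partition of unity $(\chi_i)$ to write $g=\sum g_i$, where $g_i=\chi_ig$ has support of diameter at most $\varepsilon/2$. Let $\mu_i$ be the first marginal of $\chi_i(y)\pi(dx,dy)$. Then $L_\#\mu_i=L_\#g_i$.

By (4) and Lemma 1 b), we may apply Lemma 2 with $X_0=\operatorname{supp}\mu_i$ and with $Y_0$ the $\varepsilon/2$-neighborhood of $\operatorname{supp}g_i$. Calling the resulting functions $v_i$, we get
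$$E_h\le\sum_i\Bigl[\int v_i(L)\,d(S_hP_hg_i-P_hg_i)+\int v_i(L)(P_hg_i-g_i)-\frac1{16\Lambda}\int|\nabla v_i(L)|^2g_i\Bigr].$$
A nonnegative function in $C_c^2$ satisfies $|\nabla g_i|^2\lesssim g_i$, by Taylor's formula. So (2) and an integration by parts yield
$$\Bigl|\int v_i(L)(P_hg_i-g_i)\Bigr|\lesssim h^2\Bigl(\int|\nabla v_i(L)|^2g_i\Bigr)^{1/2}+h^4.\tag{10}$$
The last two terms in the bracket therefore add up to at most $Ch^4$. Apply (8) to the first term with $r=h/M$, where $1\le M\le1/h$. This gives
$$E_h\lesssim\frac{h^2}{M^2}+\sum_{k\ne0}\frac{h^2}{|k|^2}\Bigl(1+\frac{|k|}M\Bigr)^{-N}I(k/h),\tag{11}$$
where $I$ is now taken over a small neighborhood of $\mathcal Y$.

For a), insert (9) and take $M=h^{-1/(d-1)}$. The sum is $O(h^3)$ for $d=2$, $O(h^3\log M)$ for $d=3$, and $O(h^3M^{d-3})=O(h^{2d/(d-1)})$ for $d\ge4$. For b), take $M=1$.

For c), assume the Diophantine condition and take $M=h^{-1/\tau}$ and $N>\tau+2$. On a dyadic shell $J\le|k|<2J$, the numbers $k\cdot e/h$ are separated from each other and from $0$ by at least a constant times $(M/J)^\tau$. The sum of $I(k/h)$ over the shell is thus $O((J/M)^{\tau N})$ for $J\le M$, and $O((J/M)^\tau)$ for $J\ge M$. Summing over the shells in (11) gives $E_h\lesssim h^2/M^2=h^{2+2/\tau}$. ∎

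### 3.3 Proof of the lower bounds in Theorem 2

*Parallel rays.* Let $\ell=\operatorname{diam}\mathcal K'$, and suppose that $k\ne0$ satisfies $|k\cdot e|\le h/(8\ell)$. If $k\cdot x/h$ has distance at least $1/4$ from $\mathbb Z$, then $|k\cdot\Pi_e(y-x)|\ge h/8$ for all $y\in\operatorname{supp}\nu_h$. The $\mu$-measure of these $x$ tends to $1/2$ as $h\to0$, uniformly in $k$, by the Riemann–Lebesgue lemma. So (3) and Lemma 1 a) give
$$E_h\gtrsim h^2/|k|^2\qquad\text{whenever }k\ne0\text{ and }|k\cdot e|\le h/(8\ell).\tag{12}$$
Minkowski's convex body theorem provides such a $k$ with $|k|\lesssim h^{-1/(d-1)}$. If $k\cdot e=0$, the same $k$ works for all $h$. This completes b).

If $E_h=O(h^{2+2/\tau})$, then $k\cdot e\ne0$ for all $k\neq0$ by b). Whenever $|k\cdot e|$ is small, (12) with $h=8\ell|k\cdot e|$ gives $|k|^\tau|k\cdot e|\gtrsim1$. This completes c).

*Fanning rays, $d\ge4$.* The measure $e_\#\mu=e_\#\nu$ has a bounded density on $\mathbb S^{d-1}$, while $e(\operatorname{supp}\nu_h)$ has $O(h^{-d})$ points. Caps around these points with radius a small multiple of $h^{d/(d-1)}$ cover at most half of the mass. Now use (3) and Lemma 1 a).

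*Fanning rays, $d\in\{2,3\}$.* We need coordinates. Consider a compact piece of a ray that meets $\mathcal Y$. Near a point of $\mathcal Y$, the map $e$ is a local diffeomorphism from the level set of $u$ to the sphere. Following the rays, we obtain an open *tube* $U$ around the piece, with a smooth parametrization
$$\Gamma(\eta,t)=b(\eta)+t\eta,\qquad e(\Gamma(\eta,t))=\eta,\qquad u(\Gamma(\eta,t))=t+\text{const}.$$
Here $\eta$ ranges over a small cap and $t$ over an interval, and $\Gamma$ extends to their closures. On $\eta^\perp$, the map $D_\eta\Gamma=Db+t$ is the inverse of $D^2u$. It is therefore symmetric and invertible.

Fix $x_0$ with $f(x_0)>0$ and put $\eta_0=e(x_0)$. Take a tube containing $x_0$ and all $y\in\mathcal Y$ with $c(x_0,y)=0$. By compactness, $c(x,y)$ is bounded away from zero for $x$ near $x_0$ and $y\in\operatorname{supp}\nu_h\setminus U$. Hence, for a small cap $\mathcal V$ around $\eta_0$,
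$$E_h\gtrsim\int_{\mathcal V}\min\bigl\{1,\operatorname{dist}\bigl(\eta,e(U\cap h\mathbb Z^d)\bigr)\bigr\}^2\,d\eta.\tag{13}$$

Let $n_0\perp\eta_0$ be a unit eigenvector of $Db(\eta_0)$. Consider $k$ with $n=k/|k|$ close to $n_0$, unit vectors $\eta_1\perp k$ close to $\eta_0$, and the arcs $\eta(s)=\eta_1\cos s+n\sin s$. The value $k\cdot\Gamma(\eta_1,t)$ does not depend on $t$. For small $|s|$, the derivative $\partial_s\,n\cdot\Gamma(\eta(s),t)$ has a fixed sign and modulus in a fixed interval $[b_0,b_1]\subset(0,\infty)$.

Take $|s|$ between $h/(8b_1|k|)$ and $h/(4b_1|k|)$. Choose the sign of $s$ so that $k\cdot\Gamma/h$ moves away from its nearest integer. Then
$$\operatorname{dist}\bigl(k\cdot\Gamma(\eta(s),t)/h,\ \mathbb Z\bigr)\ge b_0/(8b_1)\quad\text{for all }t.$$
A grid point $\Gamma(\eta',t)$ satisfies $k\cdot\Gamma(\eta',t)\in h\mathbb Z$, so $|\eta(s)-\eta'|\gtrsim h/|k|$. As $\eta_1$ and $s$ vary, we obtain a set
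$$\mathcal V_k\subset\mathcal V\cap\{|k\cdot\eta|\le Ch\}$$
of measure $\gtrsim h/|k|$, on which the integrand in (13) is $\gtrsim h^2/|k|^2$. For $d=2$ a single $k$ gives $E_h\gtrsim h^3$.

For $d=3$ use all primitive $k$ in the above cone with $|k|\le M=h^{-1/7}$. Two different ones satisfy $|k\times k'|\ge1$. On $\mathcal V_k\cap\mathcal V_{k'}$ we have
$$|\eta\times(k\times k')|=|(\eta\cdot k')k-(\eta\cdot k)k'|\lesssim Mh,$$
so this intersection has area $O(M^2h^2)$. Removing all the other sets from $\mathcal V_k$ therefore costs an area of $O(M^5h^2)=o(h/M)$. Primitive vectors have positive density in every open cone. Thus (13) yields $E_h\gtrsim h^3\sum|k|^{-3}\gtrsim h^3\log(1/h)$. ∎

**Remark 1.** The argument for $d\ge4$ uses only the number of atoms. In these dimensions no other choice of $O(h^{-d})$ points near $\mathcal Y$ gives an excess of smaller order than the grid does.

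## 4 The leading term in the plane

We add the assumption that the source precedes the target on every transport line.

- **(R4)** If $x\in\mathcal X$, $y\in\mathcal Y$ and $L(x)=L(y)$, then $x\ne y$ and $c(x,y)=0$.

The supports are then disjoint, and we may take $\delta\le\operatorname{dist}(\mathcal X,\mathcal Y)$. By Lemma 1 b) and compactness, after enlarging $\Lambda$,
$$c(x,y)\le\Lambda|L(x)-L(y)|^2\quad\text{for all $x$ near $\mathcal X$ and all $y$ near $\mathcal Y$.}\tag{14}$$

Let $d=2$ and let the rays fan out. A ray $R$ that meets $\mathcal Y$ is *rational* if it is orthogonal to a primitive vector $k=k_R\in\mathbb Z^2$. We fix one sign for each pair $\pm k$. Finitely many tubes cover $\mathcal Y$, so each $k$ belongs to finitely many rays. Let $\lambda_R$ be the constant value of $k\cdot y$ on $R$.

Take a thin tube $U_R$ around $R\cap\mathcal K$. Let $e_R$ be the direction of $R$ and $n=k/|k|$. We parametrize the tube as
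$$\Gamma(\xi,t)=b(\xi)+t(e_R\cos\xi+n\sin\xi),$$
and we shift $t$ so that $\partial_\xi\Gamma(0,t)=tn$. On $R$ the coordinate $t=1/\Delta u$ is then the signed radius of curvature of the level curves of $u$. It has constant sign.

By (R4), all points of $\mathcal X\cup\mathcal Y$ with $L$-value close to $L(R)$ lie in $U_R$. Within the tube, $\mathcal X$ and $\operatorname{supp}\nu_h$ have their $t$-coordinates in fixed disjoint compact intervals $I_-<I_+$. Write $f_R$ and $g_R$ for $f$ and $g$ along $R$, as functions of $t$. Since $L_\#\mu=L_\#\nu$, we have
$$m_R:=\int f_R(s)|s|\,ds=\int g_R(t)|t|\,dt .$$

For $\theta\in\mathbb R/\mathbb Z$ define measures on $\mathbb R\times I_-$ and $\mathbb R\times I_+$ by
$$\alpha=f_R(s)|s|\,dz\,ds,\qquad\beta_\theta=\sum_{j\in\mathbb Z}\int g_R(t)\,\delta_{((j-\theta)/t,\;t)}\,dt .$$
The *resonance cost* of $R$ is
$$\Psi_R(\theta)=\inf_\gamma\int\kappa\,d\gamma,\qquad\kappa\bigl((z,s),(z',t)\bigr)=\frac{st\,(z-z')^2}{2(t-s)},$$
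where $\gamma$ runs over the couplings of $\alpha$ and $\beta_\theta$. Note that $\kappa\asymp(z-z')^2$, and that $\Psi_R=0$ if $m_R=0$.

**Theorem 3.** *Let $d=2$, and let $(\mu,\nu)$ satisfy (R1)–(R4) with fanning rays. Then*
$$\mathcal A(T)=\sum_{R\ \mathrm{rational}}\frac{\Psi_R(\lambda_RT)}{|k_R|^3}$$
*is almost periodic in the sense of Bohr and lies between two positive constants. For either quantization,*
$$W_1(\mu,\nu_h)=W_1(\mu,\nu)+\sigma h^2\int\Delta u\,d\nu+h^3\mathcal A(1/h)+o(h^3).$$

*Proof.* Let $h\to0$ along a sequence such that $\lambda_R/h\to\theta_R$ modulo 1 for every rational $R$. In Steps 1–4 we show that
$$h^{-3}E_h\to\sum_R|k_R|^{-3}\Psi_R(\theta_R).\tag{15}$$
We pass to subsequences freely. Constants in estimates for a single ray may depend on that ray.

*Step 1: magnification.* Fix $R$, write $\theta=\theta_R$ and $\rho=h/|k|$, and use the coordinates $z=\xi/\rho$ and $t$ in $U_R$. Let $\alpha_h$ and $\beta_h$ be the restrictions of $\mu/\rho$ and $\nu_h/\rho$ to $U_R$, in these coordinates. Clearly $\alpha_h\to\alpha$ vaguely. Moreover
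$$k\cdot\Gamma(\rho z,t)/h=\lambda_R/h+zt+O(\rho z^2).$$
The grid points lie on the lines $k\cdot y\in h\mathbb Z$, at spacing $h|k|$, and have $\beta_h$-mass $h|k|P_hg$. The Riemann sums along these lines show that $\beta_h\to\beta_\theta$ vaguely.

For $s\in I_-$ and $t\in I_+$, the function $c(\Gamma(\xi,s),\Gamma(\xi',t))$ is smooth and nonnegative, and it vanishes for $\xi=\xi'$. Its second $\xi'$-derivative at $\xi=\xi'=0$ is
$$t^2\Bigl(\frac1{t-s}-\frac1t\Bigr)=\frac{st}{t-s}.$$
Hence $\kappa_h:=\rho^{-2}c\to\kappa$ locally uniformly.

*Step 2: lower bound.* Take an optimal plan from $\mu$ to $\nu_h$ and divide it by $\rho$. We use $E_h\lesssim h^3$ and Lemma 1 a). Pairs in $U_R\times U_R$ with $|z-z'|\ge M$ have mass $O(M^{-2})$. Pairs with one end in a fixed bounded range of $z$ and the other end outside $U_R$ have mass $O(h^2)$.

Every vague limit of the restrictions to $U_R\times U_R$ is therefore a coupling of $\alpha$ and $\beta_\theta$. By lower semicontinuity, the tube contributes at least $\rho^3(\Psi_R(\theta)-o(1))$ to $E_h$. Any finitely many rays have disjoint tubes. This proves the lower bound in (15) and the finiteness of the series.

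*Step 3: the Fourier modes.* By (14) a single application of Lemma 2 suffices. Put $F=v(L)$ and
$$B_h=\int(F-w)\,d\nu_h+\int(w-F)\,d\mu\ \ge\ \frac1{16\Lambda}\int|\nabla v(L)|^2d\nu .$$
Both integrands in $B_h$ are nonnegative. Let $\widehat F_h(k)=\int F\,P_hg\,\exp(2\pi ik\cdot y/h)\,dy$. By (7) and (9),
$$|\widehat F_h(k)|\lesssim h^3|k|^{-3}.\tag{16}$$
This is summable over $\mathbb Z^2\setminus\{0\}$, so (4) and Poisson summation give
$$E_h+B_h=\sum_{k\ne0}\widehat F_h(k)+\int F\,(P_hg-g).\tag{17}$$
As in (10), the last integral is $O(h^2B_h^{1/2}+h^4)$. Since $E_h\ge0$, it follows that $B_h=O(h^3)$ and that this integral is $o(h^3)$.

In $U_R$ the function $F$ depends only on $\xi$. Set $V_h(z)=\rho^{-2}(F(\rho z)-F(0))$, so that $|V_h''|\le C$. If $m_R>0$ and the tube is thin enough, then $B_h=O(h^3)$ implies $\int|V_h'|^2dz\le C$. In this case $|V_h(z)|\le C|z|^{1/2}$, and we may assume $V_h\to V$ locally uniformly. Both $V$ and $V'$ are Lipschitz.

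Fix a primitive $k$ and an integer $j\ne0$. For each $R$ with $k_R=k$ take a smooth cutoff $\chi_R$ that is supported in $U_R$ and equals one near $R\cap\mathcal Y$. On the support of $(1-\sum\chi_R)P_hg$ the function $|k\cdot e|$ is bounded away from zero. By (7) this part contributes $O(h^N)$ to $\widehat F_h(jk)$.

In the part belonging to $R$ we may subtract $F(0)$ from $F$, because a smooth amplitude also contributes $O(h^N)$. What remains is $\rho^3\int V_hG_{h,j}\,dz$, where
$$G_{h,j}(z)=\int\bigl(\chi_R\,P_hg\,|\det D\Gamma|\bigr)(\rho z,t)\,\exp\bigl(2\pi ij\,k\cdot\Gamma(\rho z,t)/h\bigr)\,dt .$$
The phase is linear in $t$ with slope $2\pi j\sin(\rho z)/\rho$. Hence $|G_{h,j}(z)|\le C(1+|jz|)^{-4}$, and pointwise
$$G_{h,j}(z)\to G_j(z)=\int g_R(t)|t|\exp\bigl(2\pi ij(\theta+zt)\bigr)\,dt .$$
If $m_R>0$, the contribution of $R$ is thus $\rho^3(\int VG_j+o(1))$. If $m_R=0$, we also subtract the smooth function $F'(0)\xi$. This leaves a factor bounded by $Cz^2$, and since $G_j=0$ the contribution is $o(h^3)$.

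Let $D_R$ be the lower limit of $\rho^{-3}$ times the part of $B_h$ that comes from $U_R$. By (16), (17) and dominated convergence, for every $M$,
$$\limsup h^{-3}E_h\le\frac CM+\sum_{|k_R|\le M,\ m_R>0}|k_R|^{-3}\Bigl(\sum_{j\ne0}\int VG_j-D_R\Bigr),\tag{18}$$
with $C$ independent of $M$.

*Step 4: weak duality.* We show that the bracket in (18) is at most $\int\kappa\,d\gamma$, for every coupling $\gamma$ of $\alpha$ and $\beta_\theta$ with finite cost. This gives the upper bound in (15).

Let $0\le\zeta\le1$ be a Borel function with bounded support. There are measures $\gamma_h\to\zeta\gamma$ with uniformly bounded supports whose marginals are at most $\alpha_h$ and $\beta_h$. To construct them, restrict all marginals to a large window, where they converge weakly. Glue $\zeta\gamma$ to couplings of the normalized restrictions whose costs tend to zero, and multiply by a factor tending to one.

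The integrands of $B_h$ are nonnegative and $w(y)-w(x)\le c(x,y)$. Therefore
$$D_R\ge\liminf\int\bigl(V_h(z')-V_h(z)-\kappa_h\bigr)\,d\gamma_h\ge\int\zeta\,\bigl(V(z')-V(z)\bigr)\,d\gamma-\int\kappa\,d\gamma .$$
Let $\chi_J(z)=\chi(z/J)$, where $0\le\chi\le1$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Take $\zeta=\chi_J(z)1\{|z'|\le J'\}$ and let $J'\to\infty$. This is allowed because $V$ is Lipschitz and $\gamma$ has finite cost. We obtain
$$D_R+\int\kappa\,d\gamma\ge\int\chi_JV\,d(\beta_\theta-\alpha)-\int\bigl(\chi_J(z')-\chi_J(z)\bigr)V(z')\,d\gamma.\tag{19}$$

By Poisson summation for each fixed $t$, the first term on the right equals $\sum_{j\ne0}\int\chi_JVG_j$. It tends to $\sum_{j\neq0}\int VG_j$ as $J\to\infty$, since $|V(z)|\le C|z|^{1/2}$.

The integrand of the second term vanishes unless $\max(|z|,|z'|)\ge J$ and $\min(|z|,|z'|)\le2J$. If in addition $|z-z'|\le J$, it is at most $CJ^{-1/2}|z-z'|$, and such pairs have mass at most $6m_RJ$. If $|z-z'|>J$, it is at most $C|z-z'|^2$. Put
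$$\epsilon_J=\int_{\max(|z|,|z'|)\ge J}(z-z')^2\,d\gamma,$$
which tends to zero. By the Cauchy–Schwarz inequality the second term in (19) is $O(\epsilon_J^{1/2}+\epsilon_J)$. This proves (15).

*Step 5: almost periodicity.* Let $\mathcal G$ be the closure of the one-parameter group $\vartheta(T)=(\lambda_RT)_R$ in the compact metrizable group $\prod_R\mathbb R/\mathbb Z$. By recurrence, every point of $\mathcal G$ is a limit of $\vartheta(T)$ along some sequence $T\to\infty$.

The right-hand side of (15) therefore defines a function on $\mathcal G$. Since (15) holds along every admissible sequence, a diagonal argument shows that this function is continuous. Its composition with $\vartheta$ is $\mathcal A$, which is thus almost periodic. By Theorem 2 a) it lies between two positive constants. Compactness of $\mathcal G$ and (15) give $h^{-3}E_h-\mathcal A(1/h)\to0$, and (6) finishes the proof. ∎

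## 5 Applications

### 5.1 A density and its translate

Translates are a natural test case, and a pair of translated normal distributions serves this purpose in [9, Subsection 6.1]. Let $f$ be smooth with compact support and $g=f(\cdot-b)$, $b\neq0$. Then
$$W_1(\mu,\nu_h)=|b|+E_h+O(h^N),$$
and parts b) and c) of Theorem 2 apply, even if the supports overlap.

In the plane, a shift along the diagonal gives an error of exact order $h^2$. A shift whose slope is the golden ratio gives exact order $h^4$. Almost every direction gives $O(h^{4-\epsilon})$ for all $\epsilon>0$. The order of convergence observed in such a test on a grid thus depends on the direction chosen for the test.

### 5.2 Concentric annuli

Let $d=2$, and let $f$ and $g$ be smooth and radial about a point $y_0$. Suppose they are supported in disjoint annuli around $y_0$, with $f$ in the inner one. Then $u(y)=|y-y_0|$, and Theorem 3 applies. Each primitive direction carries one rational ray, and all these rays have the same resonance cost $\Psi$, which is even. Hence
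$$\mathcal A(T)=\sum_{k\ \mathrm{primitive}}|k|^{-3}\,\Psi(T\,k\cdot y_0).\tag{20}$$
For $y_0=0$ and point quantization we get
$$\lim_{h\to0}\frac{W_1(\mu,\nu_h)-W_1(\mu,\nu)}{h^3}=\Psi(0)\sum_{k\ \mathrm{primitive}}|k|^{-3}\approx7.515\,\Psi(0).$$
For $y_0\ne0$ the limit can fail to exist, as we prove in the appendix.

### 5.3 Both measures on the grid

Assume (R1)–(R4) with fanning rays in any dimension, and let $f$ be smooth. Apply point quantization to both measures. Then $|W_1(\mu_h,\nu_h)-W_1(\mu,\nu)|$ obeys the upper bounds of Theorem 2 a).

To see this, let $u_h$ be a potential for $(\mu_h,\nu_h)$ and apply Lemma 2 using (14). Since $L_\#\mu=L_\#\nu$, we get
$$0\le W_1(\mu_h,\nu_h)-\int u\,d(\nu_h-\mu_h)\le\int v(L)\,d(\nu_h-\nu)-\int v(L)\,d(\mu_h-\mu).$$
The integral of $u$ equals $W_1(\mu,\nu)+O(h^N)$. The tube coordinates show that the rank of $D^2u$ is $d-1$ on $\mathcal X$ as well, so (8) and (9) apply to both terms on the right. For such planar problems the ordinary discrete transport problem on the grid is therefore accurate to third order.

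## 6 Discussion and outlook

For the Euclidean cost, the error of a grid is governed by the way the transport rays pass between its layers. In the plane the excess comes from countably many rays of rational slope. In dimension three all scales of lattice directions contribute equally, and from dimension four on typical rays determine the order. Extrapolation in $h$ can remove the quadrature term in (6), but the oscillation of $\mathcal A$ prevents the usual removal of the next term.

Several questions remain open.

- We have not determined the leading coefficients for $d\ge3$. For $d\ge4$ we expect an average over the space of unimodular lattices.
- Regularity is an assumption on the solution in Theorems 2 and 3. It fails if rays end inside the support of $\nu$. We do not know whether the same upper bounds then hold on average over rotations and shifts of the grid.
- Our results concern the cost. It would be interesting to describe the weighted Voronoi cells near a rational ray through the minimizers of the problem that defines $\Psi_R$.

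## Appendix: An example in which the error oscillates

In the setting of Subsection 5.2, fix the radial profile $g(t)$ and put $m=\int g(t)t\,dt$. Let $f$ be supported in $\epsilon\le|x-y_0|\le\epsilon+\epsilon^2$.

**Lemma 4.** *As $\epsilon\to0$, uniformly in $\theta$,*
$$\Psi(\theta)=(1+O(\epsilon))\frac{\epsilon}{2m}\,D(\theta),\qquad D(\theta)=\frac1{2\pi^2}\sum_{j,l\ge1}\frac{\cos(2\pi(j-l)\theta)}{jl}\int g(jt)g(lt)\,dt .$$
*If $y_0\ne0$ and $\epsilon$ is small, then $h^{-3}E_h$ has no limit as $h\to0$.*

*Proof.* We have $\kappa=(1+O(\epsilon))\frac\epsilon2(z-z')^2$. It therefore suffices to compute the least quadratic cost between the $z$-marginals of $\alpha$ and $\beta_\theta$. These are $m\,dz$ and $m\,dz+dK$, where
$$K(z)=\int g(t)\bigl(\lfloor\theta+zt\rfloor-\theta-zt+\tfrac12\bigr)\,dt=\sum_{j\ne0}\frac1{2\pi ij}\int g(t)\exp\bigl(2\pi ij(\theta+zt)\bigr)\,dt .$$
The function $K$ decays rapidly at infinity. The series converges absolutely in $L^2$, and Plancherel's theorem gives $\int K^2=D(\theta)$.

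The monotone coupling lives on the completed graph of $z=z'+K(z')/m$. Along this graph $(z-z')^2(dz-dz')$ integrates to zero. The cost of this coupling is therefore $m\int(z-z')^2dz'=m^{-1}\int K^2$.

Conversely, let $\gamma$ be any coupling of finite cost. Put $K_+(a)=\gamma(z\le a<z')$ and $K_-(a)=\gamma(z'\le a<z)$. The first marginal has density $m$, so
$$\int(a-z)\,1\{z\le a<z'\}\,d\gamma\ge\frac{K_+(a)^2}{2m},$$
and similarly for $K_-$. Integrating over $a$ shows that the cost is at least $m^{-1}\int(K_+^2+K_-^2)$. The function $K_+-K_-+K$ is constant and square integrable, hence zero. So the cost is at least $m^{-1}\int K^2$, which proves the formula.

The integrals $\int g(jt)g(lt)\,dt$ are nonnegative, and they are positive for $l=j+1$ and large $j$. Thus $D$ has a strict maximum at $\theta=0$. For $y_0\ne0$ it follows that
$$T\mapsto\sum_{k\ \mathrm{primitive}}|k|^{-3}D(T\,k\cdot y_0)$$
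is not constant. This function does not depend on $\epsilon$, so by (20) the function $\mathcal A$ is not constant for small $\epsilon$. A non-constant almost periodic function has no limit at infinity, and Theorem 3 gives the claim. ∎
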